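# Learning Asymmetric Supply Function Equilibria under Uniform Demand: A Swap-Regret Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A regret bound tells one reserve provider how well it bids, but not what the market does when all providers learn. We study this question for uniform-price auctions in one country or two linked countries. Providers have different capacities and different nondecreasing Lipschitz marginal costs. Net demand is uniform on a range wide enough to reach the price cap.

In every such duopoly with marginal costs below the cap, vanishing swap regret drives both offer curves to the supply function equilibrium (SFE). The time-averaged distance vanishes up to an error that disappears with the lot size and the ratio of price tick to lot size. The same holds for any number of providers when an SFE exists and its residual demands are not too convex. External regret is not enough: it allows prices above the SFE in each of these duopolies whose equilibrium markups are not proportional. However, whenever an SFE exists, external-regret learners approach it on fine grids if they all use a modified reward.

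## 1 Introduction

Transmission system operators buy reserve capacity in daily auctions. In the European Frequency Containment Reserve (FCR) market, providers attach a price to each lot, and all lots accepted in a country receive one price. Potfer, Wan and Gruet (2026) show that a provider located in one country faces a multi-unit uniform-price auction, and they give it a bidding algorithm with small regret. They leave open what happens when several providers learn at once.

Electricity economics has a candidate answer, the supply function equilibrium of Klemperer and Meyer (1989). Each provider commits to an offer curve before demand is known, and each curve is a best response to the others. This model has been used to measure market power since Green and Newbery (1992). When costs differ, however, the equilibrium solves a singular boundary value problem involving every provider's costs. It is unclear why bidders who know only their own costs should find it.

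This paper gives conditions under which they do. We keep the lots, price grid and merit-order clearing of the FCR model. We depart from it by making net demand uniformly random, as it could be if an unknown volume were offered by price takers, and by allowing the price cap to be reached. We consider at most two countries.

### 1.1 Literature review

Brânzei et al. (2023), Potfer et al. (2024) and Potfer, Wan and Gruet (2026) bound the regret of one bidder in uniform-price auctions. Abate et al. (2024) study no-regret bidders in electricity markets numerically.

Holmberg (2008) shows that capacity constraints and a price cap select a unique symmetric SFE. Anderson and Hu (2008) and Anderson (2013) study asymmetric equilibria, and Green (1996) studies linear ones. Holmberg and Philpott (2018) treat networks with uniform shocks, including existence and uniqueness for two nodes. Von der Fehr and Harbord (1993) questioned whether smooth equilibria describe auctions with discrete lots. Holmberg, Newbery and Ralph (2013) and Anderson and Holmberg (2018) respond with equilibria of discrete auctions that converge to an SFE. These works concern Nash equilibria and give no guarantee for regret-minimizing bidders.

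Summing the gains from deviations towards an equilibrium is a standard way to restrict correlated play. See Ui (2008), Even-Dar, Mansour and Nadav (2009) and, for single-item auctions, Ahunbay and Bichler (2025). We follow this idea. With different costs, constant weights do not cancel the interaction terms, and the weights that do cancel them can destroy the monotonicity of offer curves. Resolving this conflict is the main step of our proof.

### 1.2 Our Contributions

All results use the cost and uniform-demand assumptions of Section 2.

1. **Swap regret leads to the asymmetric SFE** (Theorem 1). This holds on suitably fine grids in every duopoly with marginal costs below the cap. For more providers it holds when an SFE exists and satisfies a curvature condition. We verify both requirements in one country when marginal costs rise linearly from zero to the cap, with arbitrary slopes. The regret notion we need can be controlled in polynomial time from market feedback (Proposition 2).
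2. **External regret does not** (Theorem 2). It fails in each of the above duopolies whose markups are not proportional, in particular whenever the two lowest marginal costs differ.
3. **A modified reward restores convergence** (Theorem 3). It works for any number of providers whenever an SFE exists, with no curvature condition.

Section 2 describes the market, Section 3 gives the main theorem and the algorithm, and Section 4 treats external regret. Section 5 concludes. The remaining proofs are in Appendix A.

## 2 Market Modelling and Equilibrium

There are $n\ge2$ providers, located in one country or in two countries joined by a link of capacity $L>0$. With one country we set $L=0$. Prices lie in $[0,1]$. Provider $i$ has capacity $K_i$ and marginal cost $c_i:[0,K_i]\to[0,1]$. Selling $x$ at price $q$ earns it
$$\Pi_i(q,x)=qx-\int_0^x c_i(z)\,dz .$$
We write $K=\max_iK_i$.

**Assumption 1.** Each $c_i$ is nondecreasing and Lipschitz. Either $c_i(K_i)<1$, or the slope of $c_i$ is bounded below by a positive constant.

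**Assumption 2.** The net demands $\xi_s$ of the countries are independent. Each is uniform, with density $f_s$, on an interval containing $[-L,\ L+\sum_{i\in s}K_i]$.

**Bidding.** Provider $i$ divides its capacity into lots of equal size $h_i\in[h/2,h]$. It gives them nondecreasing prices in the grid $\{0,\varepsilon,2\varepsilon,\dots,1\}$. Its offer curve $S_i(q)$ is the quantity priced at most $q$.

### 2.1 Clearing the market

The operator scans the lots by increasing price, breaking ties by a fixed order on providers. This traces a monotone path $(q,x_1,\dots,x_n)$ from the origin to $(1,K_1,\dots,K_n)$. Here $q$ is the current price and $x_i$ is the quantity of provider $i$ scanned so far. The remaining need of country $s$ is
$$\xi_s-\sum_{i\in s}x_i+\Big[\xi_{s'}-\sum_{i\in s'}x_i\Big]_{-L}^{L},$$
where $s'$ is the other country and the bracket denotes clipping to $[-L,L]$. The bracket is absent with one country.

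The price $p_s$ and the awards in $s$ are read at the first point where this need is nonpositive, or at the end of the path if there is none. A marginal lot may be partly accepted. Let $u_i$ denote expected profit over the demand.

The next lemma is a case of the line-integral formula of Anderson and Philpott (2002). Constant coupling under uniform shocks also appears in Holmberg and Philpott (2018).

Set $m_{ij}=f_s$ if $i$ and $j$ are both in country $s$, and $m_{ij}=2Lf_1f_2$ otherwise. This matrix has positive entries. It is positive semidefinite because $2Lf_s\le1$. Write
$$m_i=m_{ii},\qquad dO_i=\sum_{j\ne i}\frac{m_{ij}}{m_i}\,dx_j .$$

**Lemma 1.** With integrals taken along the path, and constants independent of the bids,
$$u_i=\text{const}+m_i\int\Big(\Pi_i(q,x_i)\,dO_i-\frac{x_i^2}{2}\,dq\Big).\tag{1}$$
The expected award of provider $i$ is $\text{const}+m_i\int x_i\,dO_i$.

*Proof.* By Assumption 2, the need of $i$'s country is positive with probability $\pi_i(x)=\text{const}-\sum_jm_{ij}x_j$. The need is nonincreasing along the path, so
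$$u_i=\int\pi_i\,d\Pi_i=\text{const}+\sum_jm_{ij}\int\Pi_i\,dx_j .$$
A second integration by parts gives $\int\Pi_i\,dx_i=\text{const}-\frac12\int x_i^2\,dq$. For the award, replace $\Pi_i$ by $x_i$. ∎

### 2.2 Supply function equilibrium

For curves $S_i^*$, define the markup and the slope of competing supply by
$$\mu_i(q)=q-c_i(S_i^*(q)),\qquad g_i(q)=\sum_{j\ne i}\frac{m_{ij}}{m_i}\,(S_j^*)'(q).$$

**Definition 1.** Nondecreasing curves $S_i^*:[0,1]\to[0,K_i]$ form an *SFE* if the following hold for some $a\in[0,1)$.

- **(E1)** They vanish on $[0,a)$, are absolutely continuous on $[a,1]$, and have positive sum on $(a,1]$. All but at most one satisfy $S_i^*(1)=K_i$. Remaining capacity is offered at the cap.
- **(E2)** For almost every $q>a$, $S_i^*(q)$ maximizes $\Pi_i(q,x)g_i(q)-x^2/2$ over $[0,K_i]$.
- **(E3)** If $S_i^*(a)>0$, then $c_i(S_i^*(a))<a\le c_j(0)$ for all $j\ne i$.

At interior quantities, (E2) is the Klemperer–Meyer equation $\mu_ig_i=S_i^*$. Each curve maximizes the integrand of (1) pointwise, including at a rival's jump at $a$ or $1$. An SFE is therefore a Nash equilibrium among all nondecreasing curves.

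Put $\theta=1$ on $[0,a]$, and define
$$\theta(q)=\min_{i:\,S_i^*(q)>0}\frac{g_i(q)}{S_i^*(q)}\quad(q>a),\qquad \omega(q)=\exp\Big(-\int_q^1\theta\Big).$$
Above $a$, if no provider is at capacity, $\theta$ is the inverse of the largest markup.

**Definition 2.** An SFE is *regular* if each $\omega g_i$ is nondecreasing, up to a null set, on $\{q\in(a,1):S_i^*(q)>0\}$.

For smooth $g_i$ this says $g_i'\ge-\theta g_i$. It holds whenever residual demands are concave, meaning that each $g_i$ is nondecreasing.

**Proposition 1.**

(a) If $n=2$ and both $c_i(K_i)<1$, there is an SFE that is continuously differentiable on $(a,1)$ and satisfies $0<S_i^*<K_i$ there.

(b) If there is one country, $n\ge3$ and $c_i(x)=x/K_i$, then a regular SFE exists for all capacities $K_1,\dots,K_n$.

## 3 Online Learning

### 3.1 Setting and Notations

The auction is repeated for $T$ rounds with fresh independent demands. Providers bid before the demand is drawn, and $S_i^t$ denotes the curve submitted by $i$ in round $t$.

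**Regret.** The regret of provider $i$ against a map $M$ from bid vectors to bid vectors is
$$\mathbb E\sum_{t=1}^T\big[u_i(M(b_i^t),b_{-i}^t)-u_i(b^t)\big].$$
*External regret* is the maximum over constant maps. This is the notion bounded by Potfer, Wan and Gruet. *Swap regret* is the maximum over all maps (Blum and Mansour, 2007).

We need only a small family of maps. A *move* chooses a lot $k$, a grid price $p$ and a direction. It replaces the price $b_k$ of that lot by
$$\max\{b_{k-1},\min\{b_k,p\}\}\quad\text{(lowering)},\qquad \min\{b_{k+1},\max\{b_k,p\}\}\quad\text{(raising)}.$$
Missing neighbours are read as $0$ and $1$. The *single-lot regret* $R_i$ is the maximum regret against a move. It is nonnegative and at most the swap regret.

**Distance to equilibrium.** We measure convergence by
$$\mathcal E_T=\frac1T\sum_{t=1}^T\sum_{i=1}^n\mathbb E\int_0^1|S_i^t(q)-S_i^*(q)|\,dq .$$
This is an average of distances, so a small value means that most rounds are close to equilibrium.

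It also controls prices. Let $p_s^*$ be the SFE price at the realized demand. The events $p_s^t>q$ and $p_s^*>q$ differ only when $\xi_s$ lies in an interval of length at most $\sum_i|S_i^t(q)-S_i^*(q)|$. Hence the time average of $\mathbb E|p_s^t-p_s^*|$ is at most $f_s\mathcal E_T$.

### 3.2 Convergence to equilibrium

**Theorem 1.** Under Assumptions 1 and 2, let $S^*$ be either the duopoly equilibrium of Proposition 1(a) or a regular SFE with any number of providers. For every $\eta>0$ there is a constant $C$, depending only on $\eta$ and the market, such that all bidding strategies satisfy
$$\mathcal E_T\le\eta+C\Big(h+\frac\varepsilon h+\frac1{h^2T}\sum_iR_i\Big).$$

Thus, for any algorithms with sublinear swap regret, $\limsup_T\mathcal E_T$ tends to zero as $h$ and $\varepsilon/h$ do. Taking $T=1$ and $R_i=0$ gives a static consequence: *every* correlated equilibrium of the discrete auction converges to $S^*$ in this limit. This includes every mixed Nash equilibrium.

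*Proof sketch.* Let $\delta_i=S_i^*(q)-x_i$. By (1), changing supply by a small amount $\varphi_i$ changes profit by about
$$m_i\int\varphi_i\big[(q-c_i(x_i))\,dO_i-x_i\,dq\big].$$
Choose $\varphi_i\approx\omega\delta_i/(q-c_i(x_i))$. The costs then disappear from the interaction terms, whose sum can be integrated by parts. What remains is at least $\frac12\sum_im_i\int\omega'\delta_i^2\,dq$.

This change can be built from moves if $\varphi_i$ is nondecreasing in $q$ at each fixed quantity. The weight $\omega$ ensures this in a duopoly. For a regular SFE we take a running maximum, which preserves the lower bound. Appendices A.1–A.3 give the full proof.

### 3.3 Proposed algorithm

Generic swap-regret algorithms enumerate exponentially many bid vectors. We avoid this by combining the scheme of Gordon, Greenwald and Marks (2008) with fixed points in expectation (Zhang et al., 2024).

Let $e^{k,p}=(0,\dots,0,p,1,\dots,1)$ have price $p$ in position $k$. These are the test profiles of Potfer, Wan and Gruet. There are $J=(K_i/h_i)(1+1/\varepsilon)$ of them, and $2J$ moves.

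**Algorithm 1.** Set $\gamma=(J\log(2J)/T)^{1/3}$ and $\nu=\gamma^2/(JK)$. In each round:

1. Give each move a probability proportional to $\exp(\nu\times\text{its total past score})$.
2. Draw $r$ uniformly from $\{0,\dots,T-1\}$. Apply $r$ independently drawn moves to the zero vector, obtaining $\tilde b$.
3. With probability $1-\gamma$, submit $\tilde b$. Otherwise submit a uniformly random $e^{k,p}$ and set $\hat u(k,p)$ to $J/\gamma$ times the realized profit. All other values of $\hat u$ are zero.
4. Give each move $M$, acting on lot $k$, the score $\hat u(k,M(\tilde b)_k)-\hat u(k,\tilde b_k)$.

**Proposition 2.** Algorithm 1 needs only the provider's own cost, price and award, and runs in time polynomial in $J$ and $T$. If $T\ge J\log(2J)$, then against any rivals, including those who adapt to past rounds,
$$R_i\le2K+5K(J\log(2J))^{1/3}T^{2/3}.$$

## 4 External Regret

### 4.1 Prices above equilibrium

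**Theorem 2.** In the duopoly of Proposition 1(a), suppose $\mu_1/\mu_2$ is not constant on $(a,1)$. This holds whenever $c_1(0)\ne c_2(0)$. Then there is $\eta>0$ such that, for all small enough $h$ and $\varepsilon$, alternating between two suitable bid profiles has these properties at every even horizon:

- both providers have negative external regret;
- the average expected price in each country exceeds its SFE value by at least $\eta$.

An external-regret guarantee alone therefore cannot imply convergence. The theorem makes no claim about the trajectory of a particular algorithm.

### 4.2 A modified reward

Fix $\Lambda>0$ and define
$$\kappa_i(q,z)=\min\Big\{\frac{z}{q-c_i(z)},\ \Lambda+z\Big\},\qquad \Gamma_i(q,x)=\int_0^x\kappa_i(q,z)\,dz,$$
where the fraction is $+\infty$ if $q\le c_i(z)$. The *modified reward* of provider $i$ is
$$\text{awarded quantity}\ -\ m_i\int_0^1\Gamma_i(q,S_i(q))\,dq .$$
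Computing it requires no knowledge of rival costs. It is a sum of observed contributions from individual lots, so the semi-bandit algorithm of Zimmert, Luo and Wei (2019) applies. Let $\tilde R_i$ be the external regret for this reward.

**Theorem 3.** Under Assumptions 1 and 2, let $S^*$ be any SFE. For every $\eta>0$ there are $C$ and $\Lambda_0$ with the following property. If $\Lambda\ge\Lambda_0$ and $h,\varepsilon$ are small enough, depending on $\eta$ and $\Lambda$, then
$$\mathcal E_T\le\eta+\frac CT\sum_i\tilde R_i .$$

Unlike Theorem 1, this result asks providers to optimize something other than their profit.

**Other demand laws.** Suppose there is one country, and demand has a known density $f$ bounded away from zero on $[0,Q]$, where $Q=\sum_iK_i$. If demand is revealed after clearing, providers can weight their profit or award by $\mathbf 1\{0\le\xi\le Q\}/(Qf(\xi))$. Weighted expectations equal those under uniform demand. The bounds of Theorems 1 and 3 therefore hold for the weighted regrets.

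## 5 Conclusion

Under uniform net demand, providers with different costs can learn the supply function equilibrium from their own prices and awards. Vanishing regret against moving one lot is enough in duopolies with marginal costs below the cap, and in larger markets with a regular SFE. Vanishing external regret is not.

We do not know whether regularity can be removed from Theorem 1 for three or more providers. Networks with three or more countries, and unweighted learning under general demand laws, are not covered by our results.

## References

- Abate, Majdi, Kazempour and Kamgarpour (2024). Learning to bid in forward electricity markets using a no-regret algorithm. *Electric Power Systems Research*.
- Ahunbay and Bichler (2025). On the uniqueness of Bayesian coarse correlated equilibria in standard first-price and all-pay auctions. *SODA*.
- Anderson (2013). On the existence of supply function equilibria. *Mathematical Programming*.
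- Anderson and Holmberg (2018). Price instability in multi-unit auctions. *Journal of Economic Theory*.
- Anderson and Hu (2008). Finding supply function equilibria with asymmetric firms. *Operations Research*.
- Anderson and Philpott (2002). Optimal offer construction in electricity markets. *Mathematics of Operations Research*.
- Blum and Mansour (2007). From external to internal regret. *JMLR*.
- Brânzei, Derakhshan, Golrezaei and Han (2023). Learning and collusion in multi-unit auctions. *NeurIPS*.
- Even-Dar, Mansour and Nadav (2009). On the convergence of regret minimization dynamics in concave games. *STOC*.
- von der Fehr and Harbord (1993). Spot market competition in the UK electricity industry. *Economic Journal*.
- Gordon, Greenwald and Marks (2008). No-regret learning in convex games. *ICML*.
- Green (1996). Increasing competition in the British electricity spot market. *Journal of Industrial Economics*.
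- Green and Newbery (1992). Competition in the British electricity spot market. *Journal of Political Economy*.
- Holmberg (2008). Unique supply function equilibrium with capacity constraints. *Energy Economics*.
- Holmberg, Newbery and Ralph (2013). Supply function equilibria: step functions and continuous representations. *Journal of Economic Theory*.
- Holmberg and Philpott (2018). On supply-function equilibria in radial transmission networks. *European Journal of Operational Research*.
- Klemperer and Meyer (1989). Supply function equilibria in oligopoly under uncertainty. *Econometrica*.
- Potfer, Baudry, Richard, Perchet and Wan (2024). Improved learning rates in multi-unit uniform price auctions. *NeurIPS*.
- Potfer, Wan and Gruet (2026). Learning to bid in FCR markets: a best-of-both-worlds approach. arXiv:2605.31070.
- Ui (2008). Correlated equilibrium and concave games. *International Journal of Game Theory*.
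- Zhang, Anagnostides, Farina and Sandholm (2024). Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games. *NeurIPS*.
- Zimmert, Luo and Wei (2019). Beating stochastic and adversarial semi-bandits optimally and simultaneously. *ICML*.

## A Appendix

Constants denoted by $C$ depend only on the market, unless stated otherwise.

### A.1 Properties of the equilibrium

**(P1)** *Where $S_i^*>0$, we have $\mu_ig_i\ge S_i^*$ almost everywhere, and $\mu_i(q)>0$ for every $q<1$.*

The first claim is the optimality condition in (E2). Suppose $r\in(a,1)$, $S_i^*(r)>0$ and $\mu_i(r)\le0$. Then $\mu_i(q)\le q-r$ for $q>r$, so $g_i(q)\ge S_i^*(r)/(q-r)$. This contradicts the integrability of $g_i$. The case $r=a$ is (E3).

**(P2)** *For almost every $q>a$ with $S_i^*(q)<K_i$ and $\mu_i(q)>0$, we have $g_i=S_i^*/\mu_i$ and $\theta\mu_i\le1$.*

If $S_i^*(q)>0$, this follows from (E2) and the definition of $\theta$. On $\{q>a:S_i^*(q)=0\}$, another provider has positive supply. By (P1), some curve has positive derivative at almost every such point, and it is not curve $i$. Thus $g_i>0$, and (E2) forces $\mu_i\le0$.

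By (P1), $\theta\ge1$. Also $\theta$ is locally integrable on $(a,1]$, and integrable on $[0,1]$ if some $S_i^*(a)>0$. Hence $\omega$ is absolutely continuous, positive on $(a,1]$, and satisfies $\omega'=\theta\omega\ge\omega$.

**Removing the initial jump.** By (E3), at most one provider has $S_i^*(a)>0$. If there is one, choose $0<w\le\mu_i(a)/2$ and replace its jump by a linear ramp on $[a-w,a]$. Otherwise set $w=0$.

Call the resulting curves $\bar S_j$. They are absolutely continuous on $[0,1]$ and vanish at $0$. Extend $g_j$ below $a$ using their derivatives. Along any clearing path, put $\delta_i=\bar S_i(q)-x_i$.

**Lemma 2.** For every absolutely continuous nondecreasing function $v$ on $[0,1]$,
$$\sum_im_i\int v\delta_i\,dO_i\ \ge\ \sum_im_i\int\Big(v\delta_ig_i-\frac12v'\delta_i^2\Big)dq .$$

*Proof.* Let $\Psi=\sum_{i<j}m_{ij}\delta_i\delta_j$. Then $d\Psi=\sum_im_i\delta_i(g_i\,dq-dO_i)$. At each end of the path at most one $\delta_i$ is nonzero, so $\Psi=0$ there. Consequently $-\int v\,d\Psi=\int v'\Psi\,dq$. Positive semidefiniteness of $(m_{ij})$ gives $\Psi\ge-\frac12\sum_im_i\delta_i^2$. ∎

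### A.2 Constructing the deviations

Fix a provider $i$. For a quantity $x$, write $y=q-c_i(x)$ and $\delta=\bar S_i(q)-x$. In path integrals, $x=x_i$.

**Lemma 3.** Let $\varphi(q,x)$ be nondecreasing in $q$, with $|\varphi|\le\Lambda$. Suppose that $\varphi(q,0)\ge0\ge\varphi(q,K_i)$, and that $\varphi\le0$ wherever $y\le0$. Then
$$\frac1T\sum_t\mathbb E\int\varphi\,(y^+dO_i-x\,dq)\le C\Lambda\Big(h+\frac\varepsilon h+\frac{R_i}{h^2T}\Big),$$
where the $t$-th integral follows the path of round $t$.

*Proof.* For a level $x=kh_i$, let $I_x$ be the part of the path on which $x_i=x$. The measures $dO_i$ and $dq$ are carried by these parts. For $\tau>0$, let $\tau^-$ be the largest grid price strictly below $\tau$, and put $0^-=0$. Fix $\lambda\in(0,\Lambda)$. Below, no move is made if the set defining $\tau$ is empty.

For $x<K_i$, put $\tau=\inf\{q:\varphi(q,x)>\lambda\}$ and lower lot $k+1$ towards $\tau^-$. This increases $x_i$ by $h_i$ on a set $E\subseteq I_x$ and changes nothing else. Since $\varphi(0,x)\le0$, the set $E$ contains $I_x\cap\{\varphi>\lambda\}$. Its other points have prices in $[\tau-\varepsilon,\tau]$. Moreover $\tau\ge c_i(x)$, so $y\ge-\varepsilon$ on $E$.

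By (1) and the Lipschitz bound on $c_i$, the gain from this move, divided by $m_ih_i$, is at least
$$\int_{I_x\cap\{\varphi>\lambda\}}(y^+dO_i-x\,dq)-r_x,\qquad r_x=C(h+\varepsilon)\int_{I_x}(dO_i+dq)+K\varepsilon .$$

For $x>0$, put $\tau=\sup\{q:\varphi(q,x)<-\lambda\}$ and raise lot $k$ towards $\tau^-$. This decreases $x_i$ by $h_i$ on a subset of $I_x\cap\{\varphi<-\lambda\}$. The omitted points have prices in $[\tau-\varepsilon,\tau]$. The gain divided by $m_ih_i$ is therefore at least
$$-\int_{I_x\cap\{\varphi<-\lambda\}}(y^+dO_i-x\,dq)-r_x .$$

There are at most $2K/h_i$ moves for each $\lambda$. Their targets do not depend on the bids, so each has expected cumulative gain at most $R_i$. Also $\sum_xr_x\le C(h+\varepsilon/h)$. Sum over levels, average over rounds and integrate over $\lambda$. ∎

We now choose $\varphi$. By (P1), Assumption 1 and the choice of $w$, $\delta>0$ implies $y>0$. Define
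$$\psi(q,x)=\begin{cases}0,&\delta=0,\\ \max\{\omega\delta/y,\,-\Lambda\},&\delta\ne0,\ y>0,\\ -\Lambda,&\delta<0,\ y\le0,\end{cases}\qquad \varphi(q,x)=\sup_{r\le q}\psi(r,x).$$

**Lemma 4.** In either case of Theorem 1, $\varphi$ is bounded above by a constant $\Phi$ independent of $w$ and $\Lambda$. For $\Lambda\ge\Phi$ it satisfies the hypotheses of Lemma 3, and $y^+\varphi\ge\omega\delta$. For almost every $q$ and all $x$,
$$\omega\delta g_i-x\varphi\ \ge\ \omega'\delta^2-K(\omega g_i+K\omega'-\Lambda)^+-C\,\mathbf 1_{[a-w,a]}(q).\tag{2}$$

*Proof.*

**Step 1: quantities above the curve.** For fixed $x$, the prices with $\delta<0$ form an initial interval. On its part where $y>0$, we have $\theta y\le1$ almost everywhere. Below $a$ this holds because $\theta=1$. Above $a$ it follows from (P2) and $y\le\mu_i$.

Thus both $\omega/y$ and $|\delta|$ are nonincreasing there. It follows that $\psi$ is nondecreasing where $\delta\le0$, and that $\varphi=\psi$ on this set. The sign conditions of Lemma 3 and the inequality $y^+\varphi\ge\omega\delta$ now follow from the definitions.

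Inequality (2) is immediate if $\delta=0$. If $\delta<0$ and $\varphi=-\Lambda$, then $|\delta|\le x\le K$ gives
$$\omega\delta g_i-x\varphi-\omega'\delta^2\ge|\delta|(\Lambda-\omega g_i-K\omega'),$$
which implies (2).

In the remaining case with $\delta<0$, we have $y>0$, and the left side of (2) equals $\omega|\delta|(x/y-g_i)$. Above $a$, (P2) bounds this below by $\omega\delta^2/\mu_i\ge\omega'\delta^2$. Below $a$, (E3) and $y>0$ give $g_i=0$, so it is at least $\omega\delta^2=\omega'\delta^2$.

**Step 2: the ramp.** Below $a$, the case $\delta>0$ occurs only on provider $i$'s own ramp. There $y\ge\mu_i(a)-w\ge w$, so $\bar S_i'\,y\ge S_i^*(a)\ge\delta$. Hence $\omega\delta/y$ is nondecreasing, and the ramp does not affect $\varphi(q,x)$ for $q\ge a$. Once $\varphi\le\Phi$ is known, (2) holds on the ramp with $C=K\Phi+K^2$.

It remains to treat $q>a$ and $\delta>0$.

**Step 3: regular equilibria.** For almost every $r\in(a,q)$ with $S_i^*(r)>x$, (P1) and regularity give
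$$\psi(r,x)\le\omega(r)g_i(r)\Big(1-\frac{x}{S_i^*(r)}\Big)\le\omega(q)g_i(q)\frac{\delta}{S_i^*(q)} .$$
By continuity in $r$, the last expression bounds $\varphi(q,x)$. Since $x=S_i^*-\delta$,
$$\omega\delta g_i-x\varphi\ge\omega\delta^2g_i/S_i^*\ge\omega'\delta^2 .$$

We next bound $\varphi$. If $c_i$ has slope at least $\sigma>0$, then $y\ge\sigma\delta$ and $\psi\le1/\sigma$. If $c_i(K_i)<1$, fix a price $q_1\in(\max\{a,c_i(K_i)\},1)$ outside the exceptional null sets. Then $\psi\le g_i(q_1)$ below $q_1$, and $\psi\le K/(q_1-c_i(K_i))$ above it.

**Step 4: duopolies.** Let $j$ be the rival of $i$ and write $s=(S_i^*)'$. Here $\theta=\min\{1/\mu_i,1/\mu_j\}$. We claim that $\omega\delta/y$ is nondecreasing. Its logarithmic derivative is $\theta+s/\delta-1/y$, so we need
$$s(q)\,y\ge\delta(1-\theta y).\tag{3}$$
This is clear if $\theta y\ge1$. Otherwise, since $y\ge\mu_i$, we have $\theta=1/\mu_j$ and $y<\mu_j(q)$.

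In this case $x\ge S_i^*(a)$. Indeed, $x<S_i^*(a)$ would give $c_i(x)<c_j(0)$ by (E3), hence $y>\mu_j(q)$. So $x=S_i^*(q_x)$ for some $q_x\in[a,q)$. As $\mu_i(q_x)\ge0$, we have $q-q_x\le y$.

The rival's equilibrium equation reads $s\mu_j=(m_j/m_{ij})S_j^*$, so $s\mu_j$ is nondecreasing. Also $\mu_j(r)\ge\mu_j(q)-(q-r)$ for $r\le q$. Therefore
$$\delta=\int_{q_x}^qs(r)\,dr\le y\,\frac{s(q)\mu_j(q)}{\mu_j(q)-y},$$
which is (3).

Thus $\varphi=\omega\delta/y\le K/(1-c_i(K_i))$. Finally,
$$\omega\delta g_i-x\varphi=\omega\delta\Big(\frac{S_i^*}{\mu_i}-\frac xy\Big)\ge\frac{\omega\delta^2}{\mu_i}\ge\omega'\delta^2 .\qquad∎$$

### A.3 Proof of Theorem 1

Let $\varphi_i$ be the function of Lemma 4. Apply Lemma 2 with $v=\omega$, and then (2). Along every clearing path,
$$\sum_im_i\int\varphi_i\,(y_i^+dO_i-x_i\,dq)\ge\frac12\sum_im_i\int\omega'\delta_i^2\,dq-\zeta,$$
where
$$\zeta=Cw+C\sum_i\int_0^1(\omega g_i+K\omega'-\Lambda)^+dq .$$
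The functions $g_i$ and $\omega'$ are integrable. We can thus make $\zeta$ arbitrarily small by choosing first $w$ and then $\Lambda$, independently of $h$, $\varepsilon$ and $T$. Lemma 3 yields
$$\frac1{2T}\sum_{t,i}m_i\,\mathbb E\int\omega'\delta_i^2\,dq\le\zeta+C\Lambda\Big(h+\frac\varepsilon h+\frac{\sum_iR_i}{h^2T}\Big).\tag{4}$$

To remove the weight, we show that for every $\eta'>0$ there is $C'$, independent of $w$ and $\Lambda$, such that
$$\int|\delta_i|\,dq\le\eta'+C'\int\omega'\delta_i^2\,dq.\tag{5}$$

If $\omega(a)>0$, then $\omega'\ge\omega(0)>0$. In that case (5) follows from $|\delta|\le\eta'+\delta^2/\eta'$.

Otherwise all $S_i^*(a)$ vanish. For small $\rho>0$ and $q\le a+\rho$, monotonicity of the curves gives
$$|\delta_i(q)|\le2S_i^*(a+2\rho)+\frac1\rho\int_{a+\rho}^{a+2\rho}|\delta_i|\,dq .$$
Choose $\rho$ so that the first term is at most $\eta'/2$. On $[a+\rho,1]$ we have $\omega'\ge\omega(a+\rho)>0$, so the previous argument gives (5).

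Combining (4), (5) and $\int|\bar S_i-S_i^*|\,dq\le Kw$ proves the theorem. ∎

### A.4 Proof of Proposition 1

**(a)** Extend each $c_i$ by constants outside $[0,K_i]$. Consider the system
$$S_j'=\frac{m_i}{m_{12}}\cdot\frac{S_i}{\mu_i},\qquad \mu_i=q-c_i(S_i),\qquad\{i,j\}=\{1,2\}.$$
Its vector field is locally Lipschitz where both markups are positive. Choose the value at $q=1$ in the connected set
$$Z=\{z\in(0,K_1]\times(0,K_2]:\ z_1=K_1\text{ or }z_2=K_2\}.$$
Solve backwards on the maximal interval $(a,1]$ where both supplies and both markups are positive. Then $a\ge0$, and the supplies have limits at $a$ by monotonicity.

If $S_i(a)>0$, then $\mu_i(a)>0$. Otherwise $\mu_i(q)\le q-a$, and $S_j'$ would not be integrable. Maximality therefore forces at least one supply to vanish at $a$.

Say that $z$ has *type $i$* if $S_i(a)=0$, $S_j(a)>0$ and $a>c_i(0)$. At such an endpoint both markups are positive, and the solution crosses $S_i=0$ transversally. By continuous dependence, each type is an open subset of $Z$. The same argument at the point $q=1$, $S_i=0$, $S_j=K_j$ shows that type $i$ contains the points of $Z$ with small $z_i$.

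The two types are disjoint, open and nonempty, so some $z\in Z$ has neither. For its solution, either both supplies vanish at $a$, or $S_j(a)>0$ and $a=c_i(0)$. In both cases (E3) holds. Extending the curves by zero below $a$ gives the required SFE.

**(b)** We seek curves $S_i^*(q)=q\,\beta_i(\log q)$. On $[0,K_i)$ define
$$G_i(\beta)=\frac{\beta}{1-\beta/K_i},\qquad H_i(\beta)=\beta+G_i(\beta).$$
Consider the autonomous system
$$\dot\beta_i=W-H_i(\beta_i),\qquad W=\frac1{n-1}\sum_jG_j(\beta_j).\tag{6}$$
It gives $(S_i^*)'=W-G_i$. Hence $g_i=G_i=S_i^*/\mu_i$, which is (E2).

Rest points satisfy $\beta_i=H_i^{-1}(W)$ and $\sum_iH_i^{-1}(W)=W$. Each $H_i^{-1}$ is bounded and strictly concave, with slope $1/2$ at zero. Since $n\ge3$, there is exactly one nonzero rest point $\beta^0$, and $\sum_i1/H_i'(\beta_i^0)<1$. It corresponds to the classical linear equilibrium.

At $\beta^0$, the equation $\sum_jG_j'/(\lambda+H_j')=n-1$ has a root $\lambda>0$. Indeed, its left side equals $n-\sum_j1/H_j'>n-1$ at zero and decreases to zero. The positive vector $(1/(\lambda+H_i'))_i$ is an eigenvector of the Jacobian with eigenvalue $\lambda$.

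The Jacobian has positive off-diagonal entries, so $\lambda$ is simple and dominant by Perron–Frobenius. The strong unstable manifold therefore contains an orbit that tends to $\beta^0$ in backward time and leaves it with every $\dot\beta_i>0$. This positivity persists, since $\dot\beta$ solves a linear system with nonnegative off-diagonal coefficients.

There is no rest point above $\beta^0$, so some $\beta_j$ tends to $K_j$ and $W\to\infty$. This takes finite time because $\sum_i\dot\beta_i=W-\sum_i\beta_i$. Shift time so that it happens at $q=1$.

For any $i\ne j$ we have $W=\sum_k(S_k^*)'\le g_i+g_j$. Thus at most one $g_i$ stays bounded, and every other provider reaches capacity. This gives (E1) with $a=0$, and (E3) is vacuous. Each $g_i$ is increasing, so the SFE is regular. ∎

### A.5 Proof of Proposition 2

For fixed rival bids, (1) is a constant plus a sum over lots, each term depending only on that lot's price. Moving lot $k$ from $p$ to $p'$ therefore gains $u_i(e^{k,p'})-u_i(e^{k,p})$. So each score is an unbiased estimate of the move's gain at $\tilde b$. Its absolute value is at most $JK/\gamma\le1/\nu$, and its second moment is at most $2JK^2/\gamma$.

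Averaged over the current distribution on moves, the expected score equals the expected gain from one further step of the chain in Step 2. Since $r$ is uniform, this telescopes to at most $2K/T$.

The usual exponential-weights bound, from $e^z\le1+z+z^2$ for $|z|\le1$, now bounds the expected total score of each move by
$$2K+\frac{\log(2J)}\nu+\frac{2\nu TJK^2}\gamma=2K+3K\gamma T .$$
Exploration rounds add at most $2K\gamma T$ to the regret. ∎

### A.6 Proof of Theorem 2

First suppose $c_1(0)<c_2(0)$. Then $S_2^*(a)=0$ by (E3). Also $a=c_2(0)$. This was shown in Appendix A.4 if $S_1^*(a)>0$. If both supplies vanish at $a>c_2(0)$, uniqueness for the differential equation would make them identically zero. Hence $\mu_2(a)=0<\mu_1(a)$, and the markups are not proportional.

Now assume only that they are not proportional. By linear independence, there is a smooth $\alpha$, compactly supported in $(a,1)$, with
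$$\int\mu_1\alpha\,dq>0>\int\mu_2\alpha\,dq .$$
Let $\chi\ge0$ be smooth, compactly supported in $(a,1)$, and equal to $1$ on the support of $\alpha$. Define
$$d_1=\frac\sigma N\,\alpha(q)\cos Nq,\qquad d_2=\frac\sigma N\,\chi(q)\sin Nq,\qquad S_i^\pm=S_i^*-\rho\chi\pm d_i .$$
The derivatives $(S_i^*)'$ are bounded away from zero on the support of $\chi$. For small $\sigma>0$ and $\rho\ge0$, these are therefore valid offer curves for every $N\ge1$.

Take $\rho=0$ first. Expanding (1), the average profits under $S^+$ and $S^-$ exceed the equilibrium profits of providers 1 and 2 by, respectively,
$$\frac{m_{12}\sigma^2}{2N}\int\mu_1\alpha\,dq+o(1/N),\qquad -\frac{m_{12}\sigma^2}{2N}\int\mu_2\alpha\,dq+o(1/N).$$
Fix $N$ so that both are positive. Formula (1) is affine in the rival's curve, whose average is its equilibrium curve. Hence no fixed deviation earns more than the equilibrium profit on average.

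Now take $\rho>0$ small. All these profits change by $O(\rho)$, uniformly over deviations, so both regrets remain negative. The expected price in $i$'s country is $\int\pi_i(S(q))\,dq$, with $\pi_i$ as in Lemma 1. Its average rises by $\rho\sum_jm_{ij}\int\chi\,dq>0$.

Finally, round each curve $S$ to $h_i\lfloor S(\varepsilon\lfloor q/\varepsilon\rfloor)/h_i\rfloor$ for $q<1$, offering the remainder at the cap. As $h,\varepsilon\to0$, prices and profits converge, since the two providers have no common jump.

The bound on deviations also survives, uniformly. Along any deviation, $\Pi_i$ has total variation at most $3K$. Its integral against the rounded continuous part of the rival's curve therefore converges uniformly. On a rival's initial jump we have $\Pi_i\le K\varepsilon$, and on its final jump $\Pi_i\le\Pi_i(1,K_i)$. Up to $o(1)$, these are the equilibrium values. All strict inequalities thus persist on fine enough grids. ∎

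### A.7 Proof of Theorem 3

The function $z\mapsto\kappa_i(q,z)-z$ is nondecreasing. Hence
$$\Gamma_i(q,x_i)-\Gamma_i(q,\bar S_i)\ge-\kappa_i(q,\bar S_i)\,\delta_i+\tfrac12\delta_i^2 .\tag{7}$$
We also have, for almost every $q$,
$$\delta_i\big(g_i-\kappa_i(q,\bar S_i)\big)\ge-K(g_i-\Lambda)^+-C\,\mathbf 1_{[a-w,a]}(q).\tag{8}$$

To see this, suppose first that $\delta_i>0$. Above $a$, (P1) gives $\kappa_i\le g_i$. On provider $i$'s own ramp, $\kappa_i\le2K/\mu_i(a)$.

If $\delta_i<0$, it is enough to show $\kappa_i\ge\min\{g_i,\Lambda\}$. This is immediate when $q\le c_i(\bar S_i)$. Otherwise it follows from (P2) above $a$, and from $g_i=0$ below $a$.

Let each provider deviate to $\bar S_i$, rounded as in Appendix A.6. The curve $\bar S_i$ is uniformly continuous, and $\Gamma_i$ is Lipschitz in $x$. Any extra capacity offered at the cap only increases the award. By Lemma 1, the gain in expected modified reward is therefore at least
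$$m_i\int\Big(\delta_i\,dO_i+\big[\Gamma_i(q,x_i)-\Gamma_i(q,\bar S_i)\big]dq\Big)-o(1).$$
For fixed $w$ and $\Lambda$, the error tends to zero with $h$ and $\varepsilon$, uniformly over bids.

Sum over providers, and apply Lemma 2 with $v=1$, then (7) and (8). This gives
$$\frac1{2T}\sum_{t,i}m_i\,\mathbb E\int\delta_i^2\,dq\le\frac1T\sum_i\tilde R_i+Cw+C\sum_i\int(g_i-\Lambda)^+dq+o(1).$$
Use $|\delta|\le\eta'+\delta^2/\eta'$ with $\eta'=\eta/(2n)$, together with $\int|\bar S_i-S_i^*|\,dq\le Kw$. Choosing $w$ small, then $\Lambda$ large, and finally $h$ and $\varepsilon$ small completes the proof. ∎
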